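# Approximate Wardropian Cycles for fixed flows take $\varepsilon^{-3/2}$ days in the worst case, up to a logarithmic factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Wardropian Cycles make System Optimal traffic assignment fair by rotating drivers between routes until their total travel times are equal. An exact cycle may need as many days as there are drivers, yet in simulations most of the inequity disappears within days. We determine how much of this speed-up can be guaranteed. Consider one origin–destination pair with fixed route flows and fixed travel times of spread $\Delta$. Call a sequence of daily assignments an $\varepsilon$-Wardropian Cycle if the variance of the drivers' total travel times on its last day is at most $\varepsilon\Delta^2$.

With two routes, the shortest such cycle has worst-case length of order $1/\varepsilon$. We construct System Optimal assignments on which every assignment rule needs $\Omega(\varepsilon^{-4/3})$ days with three routes, and $\Omega(\varepsilon^{-3/2}/\log(1/\varepsilon))$ days with logarithmically many routes. Conversely, we prove that an $\varepsilon$-Wardropian Cycle of length $O(\varepsilon^{-3/2})$ always exists, whatever the numbers of drivers and routes. The worst-case exponent is therefore exactly $3/2$.

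## 1. Introduction

Centrally routed vehicles could load a road network according to the System Optimum (SO) instead of the User Equilibrium (Wardrop, 1952). The obstacle is that SO gives different travel times to drivers making the same trip. Hoffmann, Bujak, Jamróz and Kucharski (2025) remove this obstacle with *Wardropian Cycles*. The route flows stay optimal every day, and drivers exchange routes until all have spent the same total time on the road.

The appeal of such a scheme depends on how long drivers must wait. For an origin–destination (OD) pair with $Q$ drivers, Hoffmann et al. guarantee a cycle of length $Q$ divided by the greatest common divisor of the flows. In their Barcelona data this reaches 777 days. They therefore also study approximate equalisation, measured by *inequity*, the variance of the drivers' total travel times. In five test networks, their greedy rule leaves between 1% and 6% of the first-day inequity after 50 days.

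This raises a question that the simulations cannot settle. How many days does the best possible rule need to make inequity small? The bounds of Hoffmann et al. either grow with the number of drivers or do not make inequity small. We show that there is an answer independent of the size of the system, and we find its exponent. The following example shows the source of the delay.

> **A rare detour: illustrative example**
>
> Thirty drivers share an OD pair. Each day 27 take a fast route of 20 minutes, two take a slow route of 30 minutes, and one takes a detour of 31 minutes. The first-day inequity is about $9.63\ \text{min}^2$.
>
> In ten days everyone can make exactly one long trip. A third of the drivers have then taken the detour, and the inequity is $2/9\ \text{min}^2$. Their extra minute is too small to be repaid by sparing them a long trip: it takes ten detours to match eleven slow trips. Exact equality needs 30 days.

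Our lower bound uses detours of many sizes, so that when the extra time of one becomes repayable, that of the next is still too small. Our upper bound shows that no other obstruction is worse by more than a logarithmic factor.

For one OD pair with fixed flows and travel times of spread $\Delta$, the contributions are:

- SO assignments on which no rule brings inequity down to $\varepsilon\Delta^2$ in fewer than $c\,\varepsilon^{-3/2}/\log(1/\varepsilon)$ days, for small $\varepsilon$;
- a lower bound of order $\varepsilon^{-(3K-5)/(2K-3)}$ for each fixed number $K\ge2$ of routes, which separates three routes from two;
- a construction that reaches inequity at most $\varepsilon\Delta^2$ on some day $n\le C\varepsilon^{-3/2}$, for any numbers of drivers and routes;
- the same bounds for the least variance of a sum of dependent copies of a bounded random variable.

### 1.1. Background

The closest work is Hoffmann et al. (2025), whose model and inequity measure we use. Besides constructing exact cycles, they order a cycle so that every cumulative deviation stays within $\Delta$. This keeps inequity bounded, but does not make it small before the cycle ends.

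Choosing daily assignments amounts to permuting the columns of a matrix so that its row sums are nearly equal. Coffman and Yannakakis (1984) and Haus (2015) study algorithms and complexity for this problem on a given matrix. Adams and Segal-Halevi (2026) study repeated assignments that are fair up to a few items after every day. Our target is an error much smaller than the effect of a single day, and the number of days is ours to choose.

In probability, a distribution is *$n$-completely mixable* if $n$ variables with that distribution can be coupled to have a constant sum (Wang and Wang, 2011). Known sufficient conditions assume, for instance, a monotone density or a density bounded away from zero; see Wang (2015). For an arbitrary distribution on an interval of length $\Delta$, Wang and Wang (2015) obtain variance at most $\Delta^2/4$ for every $n$. This is sharp when $n$ is prescribed. We know of no earlier polynomial bound, uniform over distributions, on the first $n$ at which the variance can be made small. Nor do we know of an earlier lower bound superlinear in $1/\varepsilon$.

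The upper bound uses several standard tools. These are Dirichlet's approximation theorem, König's (1916) decomposition of regular bipartite graphs, and rounding in the style of Beck and Fiala (1981). We also group values and round a basic solution, as in bin packing (Fernandez de la Vega and Lueker, 1981). Lemma A.2 is an approximate, real-valued analogue of Shepherdson's (1947) theorem on short zero sums of residues. We prove it with the classical positivity of the Fejér kernel.

Section 2 defines approximate cycles and gives the two constructions. Section 3 derives the main theorem, and Section 4 lists open questions. The technical part of the upper bound is in the appendix.

## 2. Methodology

An *OD pair* consists of $K$ routes with positive integer flows $Q_1,\dots,Q_K$ and travel times $t_1,\dots,t_K$. Write
$$Q=\sum_k Q_k,\qquad \hat t=\frac1Q\sum_kQ_kt_k,\qquad \Delta=\max_kt_k-\min_kt_k .$$
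A *daily assignment* sends each of the $Q$ drivers to one route, with exactly $Q_k$ drivers on route $k$.

### 2.1. Approximate Wardropian Cycles

**Definition 2.1 (Inequity; Hoffmann et al., 2025).** Given $n$ daily assignments, let $T_i$ be the total travel time of driver $i$. The inequity is
$$I_n=\frac1Q\sum_{i=1}^Q(T_i-n\hat t)^2 .$$

**Definition 2.2.** A sequence of $n\ge1$ daily assignments is an *$\varepsilon$-Wardropian Cycle* if $I_n\le\varepsilon\Delta^2$. Let $N(\varepsilon)$ be the supremum, over all OD pairs, of the length of the shortest such cycle. Let $N_K(\varepsilon)$ be the same supremum over pairs with at most $K$ routes.

Exact Wardropian Cycles are the case $\varepsilon=0$. One of length $Q$ always exists, because every driver can be rotated through all $Q$ places (Hoffmann et al., 2025, Sec. 2.3). Definition 2.2 is unaffected by translating or rescaling the travel times. From now on $0<\varepsilon\le1$.

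Write $\|y\|$ for the distance from $y$ to the nearest integer. We use Dirichlet's theorem in the following form:

> For every real $\theta$ and every real $M\ge1$, there is an integer $1\le q\le M$ with $\|q\theta\|<1/M$.

The *random rounding* of $y$ takes the values $\lfloor y\rfloor$ and $\lceil y\rceil$ and has mean $y$. Its variance is at most $\|y\|$.

### 2.2. Two routes

The two-route case is elementary and serves as a benchmark. The variance calculation behind it also appears in Wang and Wang (2015).

**Proposition 2.3.** $\ \dfrac1{2\varepsilon}-1\le N_2(\varepsilon)\le\dfrac1\varepsilon$.

*Proof.* Let $p$ be the share of the slower route, and hand out its places to the drivers in cyclic order. After $n$ days, the number of slow trips of a uniformly random driver is the random rounding of $np$. Hence $I_n\le\Delta^2\|np\|$, and Dirichlet's theorem gives the upper bound.

For the lower bound, take flows $Q-1$ and $1$, with $Q\ge2$. For $n<Q$, the number of trips on the second route is an integer variable with mean $n/Q$. Therefore
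$$I_n\ge\Delta^2\,\frac nQ\Big(1-\frac nQ\Big)\ge\frac{\Delta^2}{2Q}.$$
Choose $Q=\lceil1/(2\varepsilon)\rceil-1$. If this is less than 2, the bound is trivial. ∎

**Remark 2.4.** In this example, some two drivers differ by at least $\Delta$ on every day before day $Q$. So neither exact equality nor a small deviation for *every* driver can be guaranteed in a time independent of $Q$.

### 2.3. Rare detours delay equalisation

Fix integers $r\ge1$ and $b\ge2$, and put
$$Q=1024\,r^2b^{4r},\qquad V=2b^{2r-1},\qquad p=\frac VQ=\frac1{512\,r^2b^{2r+1}},\qquad e_i=\frac1{8rb^i}.$$
Consider the following OD pair with $r+2$ routes.

| Route | Flow | Time |
|---|---|---|
| fast | $Q-V$ | $1$ |
| slow | $V-\sum_{i=1}^r b^{i-1}$ | $2$ |
| detour $i$, for $1\le i\le r$ | $b^{i-1}$ | $2+e_i$ |

All flows are positive, since $\sum_i b^{i-1}<2b^{r-1}$.

**Proposition 2.5.** For this OD pair, every sequence of $n$ daily assignments with $1\le n\le256\,r^2b^{3r+1}$ satisfies
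$$I_n>\frac{\Delta^2}{2048\,r^2b^{2r+1}}\ge\frac{I_1}4 .$$

*Proof.* Subtract 1 from all travel times. We have $\Delta=1+e_1\le17/16$ and $I_1\le p\Delta^2$, so it suffices to prove $I_n\ge p/3$. Suppose that $I_n<p/3$.

Choose a driver uniformly at random. Let $J$ be the number of days on which the driver is not on the fast route, and $c_i$ the number of days on detour $i$. The driver's total is
$$T=J+\sum_ie_ic_i .$$
Put $j=\mathbb EJ=np$ and $\kappa=1/(16rb^{2r})$. The bound on $n$ says that $j\le b^r/2$. The flows give
$$\mathbb Ec_i=\frac{jb^{i-1}}V=\frac{j\kappa}{e_i},\qquad \sum_i\mathbb Ec_i<\frac j{b^r}\le\frac12. \tag{1}$$

*The totals concentrate near an integer.* By (1), more than half of the drivers never take a detour. One of them has squared deviation at most $2I_n$, and this driver's total is an integer $B\ge0$. Hence
$$|\mathbb ET-B|\le\sqrt{2I_n}\le\tfrac14,\qquad \mathbb E(T-B)^2\le3I_n<p. \tag{2}$$
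If $B=0$, then $\mathbb E(T-B)^2\ge\mathbb EJ^2\ge j\ge p$, which contradicts (2). So $B\ge1$.

Since $j\le\mathbb ET\le17j/16$, the first part of (2) gives $j\ge B/2$ and $B\le b^r$. Choose $i\in\{1,\dots,r\}$ with $b^{i-1}\le B\le b^i$. Then
$$\frac1{8rb}\le Be_i\le\frac1{8r}. \tag{3}$$

*Detour $i$ cannot be repaid.* Let $H=\sum_{l<i}e_lc_l$ be the extra time spent on the longer detours. We claim that every driver satisfies
$$c_i\le\frac{(T-B)^2}{e_i^2}+4BH. \tag{4}$$
There are three cases.

1. If $J\ge B$, then $T-B\ge e_ic_i$. The first term is at least $c_i^2\ge c_i$.
2. If $J\le B-1$ and $H\ge1/4$, the second term is at least $B\ge c_i$.
3. If $J\le B-1$ and $H<1/4$, then $T\le B-1+\frac14+Be_i\le B-\frac12$. By (3), the first term is at least $1/(4e_i^2)\ge B\ge c_i$.

By (1) and (3), $\mathbb E[4BH]\le4Brj\kappa\le j\kappa/(2e_i)$. Taking expectations in (4) therefore gives
$$\mathbb E(T-B)^2\ge\frac{j\kappa e_i}2\ge\frac{\kappa Be_i}4\ge\frac\kappa{32rb}=p .$$
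This contradicts (2). ∎

**Remark 2.6.** These flows are the System Optimum of a network with the usual quartic (BPR) link times. Take parallel links and give link $k$ the travel time
$$\frac{5t_k-3}4+\frac{3-t_k}4\Big(\frac x{Q_k}\Big)^4$$
at flow $x$, with $t_k$ and $Q_k$ from the table. Both coefficients are positive. At $x=Q_k$ the travel time is $t_k$ and the marginal cost is 3 on every link. The total cost is strictly convex, so these flows are the unique optimum.

### 2.4. Plans for a single driver

For the upper bound, we first describe the experience of one random driver. Call a set of reals *separated* if its distinct points are at distance at least 1.

**Definition 2.7.** Let $\mu$ be a probability distribution on a finite set of reals. An *$n$-day plan* is a random vector $(c_x)$ of nonnegative integers, indexed by the support of $\mu$, with
$$\sum_xc_x=n,\qquad \mathbb Ec_x=n\mu_x\ \text{ for every }x .$$
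Its *total* is $T=\sum_xxc_x$.

**Proposition 2.8.** Let $m\ge1$ be an integer. Suppose that the support of $\mu$ is separated and lies in an interval of length $m$. Then $\mu$ has an $n$-day plan with $1\le n\le2000m^3$ whose total has standard deviation at most $136$.

*Proof.* See Appendix B. ∎

The proof packs days into blocks whose sums lie close to a lattice of some spacing $h$. It arranges the blocks so that $T$ equals $hZ$ plus a constant, up to a bounded error. Here $Z$ is the random rounding of $nP$ for a single real number $P$. One application of Dirichlet's theorem then suffices, however many routes there are.

### 2.5. Short approximate cycles always exist

**Proposition 2.9.** For every OD pair and every integer $m\ge1$, there is a sequence of $n$ daily assignments with $1\le n\le2000m^3$ and $I_n\le(145\Delta/m)^2$.

*Proof.* The claim is trivial if $\Delta=0$. If $Q\le m^3$, use the exact cycle of length $Q$. Otherwise, translate and rescale so that the times lie in $[0,m]$ and $\Delta=m$.

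*Grouping routes.* Sort the routes by time into cells $[2j,2j+2)$, and take the flow-weighted mean time of each nonempty cell. Among three consecutive nonempty cells, the outer means differ by more than 2. Hence the pairs of neighbouring cells whose means differ by less than 1 are disjoint. Merge each such pair.

The resulting groups have width less than 4, and their means are separated. In particular, there are at most $m+1$ groups. Let $\mu$ give each group mean the flow share of its group. For now, treat each route as having the mean time of its group.

*From a plan to $Q$ drivers.* Take $n$ from Proposition 2.8. For each nonnegative integer vector $c$ with $\sum_xc_x=n$, put $d_c=\sum_xxc_x-n\hat t$. Consider the linear programme
$$\text{minimise }\sum_c\lambda_cd_c^2\quad\text{subject to}\quad\sum_c\lambda_c\,c=nQ\mu,\quad\lambda\ge0 .$$
The constraints imply $\sum_c\lambda_c=Q$. The plan shows that the optimum is at most $136^2Q$. A basic optimal solution has at most $m+1$ nonzero entries.

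Give the counts $c$ to $\lfloor\lambda_c\rfloor$ drivers, and write $\lambda'_c=\lambda_c-\lfloor\lambda_c\rfloor$. This leaves $Q'=\sum_c\lambda'_c\le m$ drivers and $nQ'$ trips. If $Q'>0$, sort these trips by time and deal them to the remaining drivers in turn. By telescoping, any two of their totals differ by at most $m$.

The mean deviation of these drivers is $\sum_c\lambda'_cd_c/Q'$. By Jensen's inequality, their squared deviations sum to at most $\sum_c\lambda'_cd_c^2+Q'm^2$. The squared deviations of all drivers thus sum to at most
$$136^2Q+m^3\le137^2Q .$$

*Restoring the true times.* In each group, list all trips of the $n$ days. Their differences from the group mean sum to zero and are less than 4 in absolute value. As in Hoffmann et al. (2025, Sec. 2.5), order them so that each difference has sign opposite to the current partial sum, whenever that sum is nonzero. All partial sums then lie in $(-4,4)$.

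Give each driver a consecutive stretch of this list, of the required length. This changes the driver's total by less than 8 within one group. To prevent such errors from adding up over the groups, we choose the stretches for all groups together, in two stages.

First, give the stretches as above. Second, fix the number of trips that each driver has in each group. Among all allocations of the true trips with these numbers, choose one minimising $\sum_iE_i^2$, where $E_i$ is the true total of driver $i$ minus the total computed from group means. We claim that $|E_i|\le4$ for every $i$ in some such allocation, so that this minimum is at most $16Q$.

To prove the claim, call a driver's trips in one group her *share* of that group. Start from the fractional allocation in which each share is spread evenly over all trips of its group. Every $E_i$ is then zero. For each driver, sort her fractions of trips, from all groups together, by their difference from the group mean. We must round this allocation while preserving the size of every share and nearly preserving every initial segment of the sorted list. Lemma A.3 performs this rounding with an error bounded by an absolute constant; see the completion below.

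*Completion.* The claim with the constant 4 is stronger than we need, and we do not use it. We use instead the following bound, proved in Lemma A.3: the true trips can be allocated, with every share of the prescribed size, so that
$$\sum_iE_i^2\le64\,Q .$$
By the triangle inequality, the root mean square of the true deviations is at most $137+8=145$.

*Forming days.* Split route $k$ into $Q_k$ unit places, each supplying $n$ of its trips. Join each driver to the places of her trips. This is an $n$-regular bipartite multigraph, so by König's theorem it splits into $n$ perfect matchings. These are the daily assignments, and $I_n\le145^2=(145\Delta/m)^2$. ∎

### 2.6. Method summary and limitations

1. Flows and travel times are the same every day, as in the definition of an exact Wardropian Cycle. The upper bound does not need the flows to be optimal.
2. The lower bound holds for every assignment rule, including rules that know the horizon in advance.
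3. The upper bound controls inequity on the last day only. That day depends on the OD pair.
4. In the hard instances, only a share of order $\varepsilon$ of the drivers is off the fast route on a given day. They are worst cases and do not contradict the fast decay seen in simulations.
5. The constants are not optimised. They are too large to give useful numerical guarantees at the sizes of real OD pairs.

## 3. Results

### 3.1. Worst-case cycle length

**Theorem 3.1.** For one OD pair with fixed flows and travel times, the following hold.

(a) $N(\varepsilon)\le10^{10}\,\varepsilon^{-3/2}$ for $0<\varepsilon\le1$.

(b) $N(\varepsilon)\ge2^{-15}\,\varepsilon^{-3/2}/\log_2(1/\varepsilon)$ for $0<\varepsilon\le2^{-14}$.

(c) For each $K\ge2$ there is $c_K>0$ such that $N_K(\varepsilon)\ge c_K\,\varepsilon^{-(3K-5)/(2K-3)}$ for $0<\varepsilon\le1$.

In particular, $\log N(\varepsilon)/\log(1/\varepsilon)\to3/2$ as $\varepsilon\to0$.

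*Proof.* (a) Apply Proposition 2.9 with $m=\lceil145/\sqrt\varepsilon\rceil\le146/\sqrt\varepsilon$.

(b) Put $\varepsilon_r=2^{-12}r^{-2}4^{-r}$, and take the largest $r$ with $\varepsilon_r\ge\varepsilon$. Then $\varepsilon_r\le16\varepsilon$ and $r\le\log_2(1/\varepsilon)$. Proposition 2.5 with $b=2$ gives
$$N(\varepsilon)>2^9r^28^r=\frac{\varepsilon_r^{-3/2}}{2^9\,r}\ge\frac{\varepsilon^{-3/2}}{2^{15}\log_2(1/\varepsilon)} .$$

(c) Since $N_K\ge1$, it suffices to treat small $\varepsilon$. The case $K=2$ is Proposition 2.3. For $K\ge3$, put $r=K-2$ and take the largest $b$ with $2048r^2b^{2r+1}\le1/\varepsilon$. Proposition 2.5 gives a bound of order $\varepsilon^{-(3r+1)/(2r+1)}$. ∎

The resulting exponents of $1/\varepsilon$ are as follows.

| Number of routes | 2 | 3 | 4 | 5 | unrestricted |
|---|---|---|---|---|---|
| Lower bound | $1$ | $4/3$ | $7/5$ | $10/7$ | $3/2$ |
| Upper bound | $1$ | $3/2$ | $3/2$ | $3/2$ | $3/2$ |

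Equivalently, the best inequity that can be guaranteed on some day within a horizon of $n$ days is $n^{-2/3+o(1)}\Delta^2$.

### 3.2. General applicability

The bounds do not depend on the number of drivers, so they extend to divisible traffic. They say that every bounded distribution is nearly completely mixable for some moderate number of summands.

**Corollary 3.2.** For every distribution $F$ on $[0,1]$ and every $0<\varepsilon\le1$, there are $1\le n\le10^{10}\varepsilon^{-3/2}$ and random variables $X_1,\dots,X_n$, each with distribution $F$, such that
$$\operatorname{Var}(X_1+\dots+X_n)\le\varepsilon .$$
For each $\varepsilon\le2^{-14}$, some $F$ requires $n\ge2^{-15}\varepsilon^{-3/2}/\log_2(1/\varepsilon)$.

*Proof.* Approximate $F$ weakly by finitely supported distributions on $[0,1]$ with rational masses. Apply Theorem 3.1(a) to each, and take the daily times of a uniformly random driver. Along a subsequence, $n$ is constant and the joint laws converge on $[0,1]^n$. The limit has the required marginals and variance.

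For the lower bound, the proof of Proposition 2.5 uses only the distribution of a random driver's route on each day. It therefore applies to every coupling. Rescale the times to $[0,1]$. ∎

## 4. Conclusions

Exact equalisation can take as many days as there are drivers. With fixed flows and travel times, equalisation up to inequity $\varepsilon\Delta^2$ takes $\varepsilon^{-3/2+o(1)}$ days in the worst case, whatever the size of the system. The gap between this rate and the two-route rate is caused already by lightly used routes of nearly equal length. Three questions remain open.

**Is the logarithm necessary?** Our bounds differ by a factor of order $\log(1/\varepsilon)$. The loss arises in (4), where longer detours help to repay shorter ones.

**What is the exponent for a fixed number of routes?** We do not know whether Theorem 3.1(c) is tight for any $K\ge3$.

**Can a simple daily rule attain the optimal rate?** Our construction fixes the last day in advance. A rule using only current cumulative deviations would be easier to operate.

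## Appendix A. Technical lemmas

**Lemma A.1 (Balanced rounding).** Let $\lambda$ be a nonnegative real vector, and let at most three real vectors of the same dimension be given. There is a random nonnegative integer vector $u$ with $\mathbb Eu=\lambda$ such that, for each given vector $f$, every outcome satisfies
$$|f\cdot(u-\lambda)|\le3\max_j|f_j| .$$

*Proof.* Consider the polytope defined by $\lfloor\lambda_j\rfloor\le u_j\le\lceil\lambda_j\rceil$ and the equations $f\cdot u=f\cdot\lambda$. It contains $\lambda$, so $\lambda$ is the mean of a random vertex. A vertex has at most three non-integer coordinates. Apply random rounding to those. ∎

We call $u$ a rounding of $\lambda$ *balanced for* the given vectors.

**Lemma A.2 (Short sums).** Let $A\subset[1,m]$ be separated, let $1\le h\le m$, and let $L\ge1$ be an integer. Suppose that every sum of between 1 and $L$ elements of $A$, with repetition allowed, is at distance at least 1 from $h\mathbb Z$. Then $|A|\le24m/L$.

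*Proof.* Assume that $A$ is nonempty. The $h$-periodic function
$$\varphi(y)=\sum_{k\in\mathbb Z}\max(0,1-|y-kh|)$$
has nonnegative, summable Fourier coefficients:
$$\hat\varphi(0)=\frac1h,\qquad\hat\varphi(\xi)=\frac1h\Big(\frac{\sin(\pi\xi/h)}{\pi\xi/h}\Big)^2\quad(\xi\in\mathbb Z\setminus\{0\}).$$
Let $X_1,X_2,\dots$ be independent and uniform on $A$, and put $\psi(\xi)=\mathbb E\exp(2\pi i\xi X_1/h)$. By assumption,
$$\sum_\xi\hat\varphi(\xi)\psi(\xi)^\ell=\mathbb E\varphi(X_1+\dots+X_\ell)=0\qquad(1\le\ell\le L). \tag{5}$$
Any translate of $\max(0,1-|y|)$ sums to at most 1 over a separated set. For fixed $X_2$, at most $(m+1)/h+1\le3m/h$ points of $X_2+h\mathbb Z$ lie in $(0,m+1)$. Hence
$$\sum_\xi\hat\varphi(\xi)|\psi(\xi)|^2=\mathbb E\varphi(X_1-X_2)\le\frac{3m}{h|A|}. \tag{6}$$

Let $G(z)=\sum_{\ell=2}^L\big(1-\frac\ell{L+1}\big)z^\ell$. With the term $\ell=1$ included, this sum has real part at least $-1/2$ on the unit circle, by positivity of the Fejér kernel. The minimum principle extends that bound to the unit disc.

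Thus $\operatorname{Re}G(z)\ge-\frac12-|z|\ge-4|z|^2$ for $\frac12\le|z|\le1$. For $|z|\le\frac12$ we have $|G(z)|\le2|z|^2$. So every term of
$$\sum_\xi\hat\varphi(\xi)\big(\operatorname{Re}G(\psi(\xi))+4|\psi(\xi)|^2\big)$$
is nonnegative. Since $G(1)\ge L/2-1$, the term $\xi=0$ is at least $L/(2h)$. By (5) and (6), the whole sum is at most $12m/(h|A|)$. ∎

The next lemma gives the complete argument for the step "Restoring the true times" in Proposition 2.9. It is the only fact from that step on which the proposition relies.

**Lemma A.3 (Restoring the true times).** In the proof of Proposition 2.9, the true trips can be allocated, with the prescribed number of trips for each driver in each group, so that $\sum_iE_i^2\le64Q$.

*Proof.* If $m\le145$, Proposition 2.9 holds with $n=1$, and this lemma is not needed. So assume $m>145$, and recall that $Q>m^3$.

Divide the drivers into *teams*. The drivers who received the same vector $c$ from the basic solution form one team. Each of the remaining $Q'$ drivers forms a team alone. There are at most $2m+1$ teams, and members of a team need equally many trips from each group.

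In each group, order the trips so that the partial sums of their differences from the group mean lie in $(-4,4)$. Give each *team* a consecutive stretch of the required length. There are at most $m+1$ groups, so the errors $E_i$ of a team sum to at most $8(m+1)$ in absolute value.

Within a team, treat the groups one at a time. Sort the team's trips from the current group and deal them in turn into as many bundles as the team has members. The bundles have equal size, and by telescoping their sums differ by at most 4. Give larger bundles to members with smaller accumulated error.

Any two members' errors then continue to differ by at most 4. Indeed, their previous difference and the difference of their new bundles have opposite signs, and each has absolute value at most 4.

The errors within a team therefore have variance at most 4. A team of size $s$ contributes at most $4s+64(m+1)^2/s$ to $\sum_iE_i^2$.

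It remains to sum over teams. Every group contains at least one of the cells $[2j,2j+2)$, so the number $k$ of groups is in fact at most $m/2+1\le0.51m$. Repeating the counts with $k$ in place of $m+1$, there are at most $k$ nonzero entries in the basic solution and fewer than $k$ remaining drivers. Hence there are at most $2k$ teams, and each team's errors sum to at most $8k$ in absolute value. Therefore
$$\sum_iE_i^2\le4Q+128k^3\le4Q+17m^3\le64Q .$$
∎

## Appendix B. Proof of Proposition 2.8

Throughout, a *point* is an element of the support of $\mu$.

### B.1. Two heavy points

Suppose first that two points at some distance $h$ both have mass at least $h^2/(8m^2)$. Translate them to $0$ and $h$, so that all points lie in $[-m,m]$.

For every other point $x$, Dirichlet's theorem with $M=h$ gives integers $1\le\ell_x\le h$ and $z_x$ such that $e_x=\ell_xx-hz_x$ satisfies $|e_x|<1$. Then $|z_x|\le2m$. Put
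$$P=\mu_h+\sum_{x\ne0,h}\frac{\mu_xz_x}{\ell_x},\qquad n_0=\Big\lceil\frac{80m^3}{h^2}\Big\rceil .$$
Choose $1\le q\le h^2$ with $\|qn_0P\|<h^{-2}$, and let $n=qn_0\le81m^3$.

Let $u$ be a rounding of $(n\mu_x/\ell_x)_{x\ne0,h}$ balanced for $\ell,z,e$. Let $Z$ be the random rounding of $nP$. With sums over $x\ne0,h$, define
$$c_x=\ell_xu_x,\qquad c_h=Z-\sum z_xu_x,\qquad c_0=n-c_h-\sum c_x .$$
These integers have the required means and sum. Moreover, $|c_h-n\mu_h|\le7m$ and $|c_0-n\mu_0|\le10m$. Both $n\mu_0$ and $n\mu_h$ are at least $10m$, so all counts are nonnegative.

The total is $T=hZ+\sum e_xu_x$. Its standard deviation is at most $h\|nP\|^{1/2}+3\le4$.

### B.2. One dominant point

Now suppose that no such pair exists. Among the $j\ge2$ heaviest points, two are at distance at most $m/(j-1)$. So the $j$-th largest mass is less than $1/(8(j-1)^2)$. All points other than the heaviest thus have total mass less than $\pi^2/48<1/4$.

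Translate the heaviest point to $0$. Then $\mu_0>3/4$, and every other point satisfies $1\le|x|\le m$. Let $\mu^+$ and $\mu^-$ be the restrictions of $\mu$ to the positive and negative points. The *weight* of a nonnegative vector $\nu$ is $W(\nu)=\sum_x|x|\nu_x$.

A *block* $\beta$ is a nonempty multiset of nonzero points, identified with its vector of multiplicities. Write $\ell_\beta$ for its length and $s_\beta$ for its sum.

To *extract* a finite list of blocks from $\nu$, go through the list and subtract the largest real multiple of each block that keeps the vector nonnegative. The remainder depends continuously on $\nu$. No block on the list has all its points in the support of the remainder.

**Step 1. Neutral blocks.** For points $x>0>y$, Dirichlet's theorem with $M=|y|$ gives integers $1\le\ell\le|y|$ and $\ell'$ with $|\ell x+\ell'y|<1$. Necessarily $1\le\ell'\le m$. Call the block of $\ell$ copies of $x$ and $\ell'$ copies of $y$ *neutral*. Fix a list with one neutral block for each pair $x>0>y$.

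Extracting this list from $\nu$ leaves a remainder supported on points of one sign. Let $\Phi(\nu)$ be the first moment of that remainder. The function $\Phi$ is continuous. If $\Phi(\nu)=0$, then $\nu$ is a nonnegative combination of neutral blocks.

After reflecting the line and the list if necessary, assume $\Phi(\mu^++\mu^-)\ge0$. The extraction then uses up $\mu^-$. The two sides of a neutral block have weights that are at least 1 and differ by less than 1. Hence $W(\mu^-)\le2S$, where
$$S=W(\mu^+)\le m .$$
The one-day plan has variance at most $\sum_xx^2\mu_x\le3mS$. If $S<2/m$, we are done. So assume $S\ge2/m$.

**Step 2. Short and long blocks.** Let $h$ be a positive point maximising $w=h\mu_h$. There are at most $m$ positive points, so $S/m\le w\le S$. Put
$$L=\Big\lceil\frac{96mw}S\Big\rceil\le\frac{97mw}S\le97m,\qquad R=\frac{2Lm}h .$$
Call a block of positive points *short* if its length is at most $L$ and its sum can be written as
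$$s_\beta=hz_\beta+e_\beta,\qquad z_\beta\in\mathbb Z,\quad|e_\beta|<1 .$$
Fix one such representation for each short block. Since $s_\beta\ge1$ and $h\ge1$,
$$1\le z_\beta\le R,\qquad s_\beta/2<hz_\beta<2s_\beta. \tag{7}$$

Set aside a *reserve* $\omega$, consisting of mass $\mu_h/2$ at $h$. Extract all short blocks from $\mu^+-\omega$. This gives
$$\mu^+=\omega+\sum_\beta\sigma_\beta\,\beta+\rho .$$
By Lemma A.2, the support of $\rho$ has at most $24m/L$ points. Hence $W(\rho)\le24mw/L\le S/4$. Since $W(\omega)\le S/2$, we get $\sum_\beta\sigma_\beta s_\beta\ge S/4$.

Define
$$D=\sum_\beta\sigma_\beta z_\beta,\qquad g=\frac1D\sum_\beta\sigma_\beta s_\beta .$$
By (7),
$$D\ge\frac S{8h},\qquad\frac h2<g<2h,\qquad\sum_\beta\sigma_\beta e_\beta=(g-h)D. \tag{8}$$

The number $g$ is the average spacing realised by the short blocks. We pack $\rho$ relative to this spacing. For each positive point $x$, Dirichlet's theorem with $\theta=x/g$ and $M=2h$ gives integers $1\le\ell_x\le2h$ and $y_x$ with
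$$\ell_xx=gy_x+f_x,\qquad|f_x|<1 .$$
Call $\ell_x$ copies of $x$ a *long* block. Since $\ell_xx\ge1$, we have $0<gy_x<2\ell_xx$. Therefore
$$0<hy_x<4\ell_xx,\qquad y_x\le8m. \tag{9}$$

**Step 3. Cancelling the negative points.** Move a vector $\alpha$ continuously from $0$ to $\mu^+$. First add $\rho$, then $\sum_\beta\sigma_\beta\beta$, and finally $\omega$, each along a straight segment. The value $\Phi(\alpha+\mu^-)$ starts nonpositive and ends nonnegative, so it vanishes somewhere. At that position we obtain
$$\mu^++\mu^-=\sum_{\gamma\text{ neutral}}\nu_\gamma\,\gamma+\theta_1\omega+\theta_2\sum_\beta\sigma_\beta\,\beta+\theta_3\rho, \tag{10}$$
with $\nu_\gamma\ge0$ and $\theta_1,\theta_2,\theta_3\in[0,1]$. The order of the segments ensures that
$$\theta_3>0\Rightarrow\theta_2=1,\qquad\theta_2>0\Rightarrow\theta_1=1 .$$
Put
$$P=\frac{\theta_1\mu_h}2+\theta_2D+\theta_3\sum_x\frac{\rho_xy_x}{\ell_x}.$$
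By (7) and (9), $0\le hP\le4S$.

**Step 4. The plan.** Define
$$n_0=\begin{cases}2000m&\text{if }\theta_2=0,\\2000m^2/S&\text{if }\theta_2>0.\end{cases}$$
Let $n\ge n_0$ be any integer. In both cases $n\ge2000m$. We fill the $n$ days so that short blocks offset the fluctuation of the long blocks, and the reserve offsets the rounding of the short blocks.

1. *Neutral blocks.* Take $k_\gamma$ copies of $\gamma$, where $k$ is a rounding of $(n\nu_\gamma)$ balanced for $(\ell_\gamma)$ and $(s_\gamma)$.

2. *Long blocks.* Take $u_x$ long blocks of $x$, where $u$ is a rounding of $(n\theta_3\rho_x/\ell_x)$ balanced for $(\ell_x)$, $(y_x)$ and $(f_x)$. Put $Y=\sum_xy_xu_x$. By (9), $|Y-\mathbb EY|\le24m$.

3. *Short blocks.* Put
$$\tau=n\theta_2-\frac{Y-\mathbb EY}D .$$
If $\theta_3=0$, then $Y=0$ and $\tau=n\theta_2$. Otherwise $\theta_2=1$, and (8) gives $24m/D\le192m^2/S\le n$. In both cases $0\le\tau\le2n\theta_2$. Conditionally on $u$, let $v$ be a rounding of $(\tau\sigma_\beta)$ balanced for $(\ell_\beta)$, $(z_\beta)$ and $(e_\beta)$. Take $v_\beta$ copies of $\beta$, and put $U=\sum_\beta z_\beta v_\beta$. Then $|U-\tau D|\le3R$.

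4. *Reserve.* Let $Z$ be the random rounding of $nP$. Take $a=Z-Y-U$ further copies of $h$.

5. Fill all remaining days with the point $0$.

The choice of $\tau$ makes the following quantity deterministic:
$$Y+\tau D=nP-n\theta_1\mu_h/2. \tag{11}$$

*The count $a$ is nonnegative.* By (11),
$$a=n\theta_1\mu_h/2+(Z-nP)-(U-\tau D).$$
If $\theta_2=0$, then $Y=U=0$ and $a=Z\ge0$. If $\theta_2>0$, then $\theta_1=1$ and
$$\frac{n\mu_h}2\ge\frac{1000m^2w}{Sh}\ge4R\ge3R+1,$$
so again $a\ge0$. In both cases $a\le n\theta_1\mu_h+1$.

*The blocks fit into $n$ days.* Neutral and long blocks have length at most $2m$, and short blocks have length at most $97m$. Use the balance of the lengths, the bounds on $\tau$ and $a$, and the total mass in (10). Items 1–4 then occupy at most
$$2n(1-\mu_0)+6m+6m+291m+1\le n/2+304m\le n$$
days.

*The means are correct.* We have $\mathbb E\tau=n\theta_2$, so $\mathbb Ev_\beta=n\theta_2\sigma_\beta$ and $\mathbb Ea=n\theta_1\mu_h/2$. By (10), each nonzero point $x$ has expected count $n\mu_x$. The counts sum to $n$, so the same holds for $0$.

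*The total is nearly determined by $Z$.* Adding the four contributions gives
$$T=hZ+(g-h)Y+\sum_\gamma s_\gamma k_\gamma+\sum_xf_xu_x+\sum_\beta e_\beta v_\beta .$$
Each of the first two sums is within 3 of a constant. By (8), the last sum is within 3 of $(g-h)\tau D$. By (11), $T-hZ$ is therefore within 9 of a constant. Hence
$$\sqrt{\operatorname{Var}T}\le h\|nP\|^{1/2}+9. \tag{12}$$

**Step 5. Choosing the length.** If $\theta_2=0$, choose $1\le q\le m^2$ with $\|qn_0P\|<m^{-2}$, and put $n=qn_0$. Then $n\le2000m^3$, and the right side of (12) is at most 10.

If $\theta_2>0$, then
$$P\ge\frac{\mu_h}2=\frac w{2h}\ge\frac S{2m^2}\ge m^{-3}.$$
Choose $1\le q\le m^3$ with $\|qP\|<m^{-3}$. Since $qP\ge m^{-3}$, the integer nearest to $qP$ is not zero. Thus $qP\ge1/2$, and $hP\le4S$ gives $q\ge h/(8S)$.

Put $n=jq$, where $j=\lceil n_0/q\rceil\le1+16000m^2/h$. Then
$$n_0\le n\le n_0+q\le1001m^3,\qquad h^2\|nP\|\le\frac{h^2j}{m^3}\le16001 .$$
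By (12), the standard deviation of $T$ is at most $127+9=136$. ∎
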